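\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf How Much Help Does an Agent Need?\\
Phase Transitions for Self-Escalation on Reasoning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak agent that monitors its own reasoning can call a strong agent when it loses confidence. We determine how much this can save on long tasks in a tree model. One of $b^T$ traces is correct, and steps emit conditionally independent, finite-alphabet evidence about whether the trace is still on track. The junior agent pays $1$ per step and may backtrack. A senior answers any yes/no question truthfully at price $\gamma$. Let $D_s$ be the R\'enyi divergence of order $s$ between the evidence on correct and on wrong steps. As $T\to\infty$, the optimal cost per step of the solution has order
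\[
1,\qquad \log\gamma,\qquad \gamma^{2-1/\alpha},\qquad \gamma/\log\gamma,\qquad \gamma
\]
according as $\log b$ lies below $D_{1/2}$, at $D_{1/2}$, at $D_\alpha$ with $1/2<\alpha<1$, at $D_1$, or above $D_1$. One rule attains all five orders: extend the most probable prefix, and ask for help when its posterior is below $1/\gamma$. The matching lower bounds hold for every adaptive policy. When $\log b>D_{1/2}$, reliable policies that consult the senior on $o(T)$ occasions pay order $\gamma$ per step. This class includes routers and one-time hand-offs, so in the middle regime repeated self-escalation beats them by a power of $\gamma$. We also bound the cost of the rule for dependent, miscalibrated scores that are bounded above and satisfy two conditional moment inequalities.
\end{abstract}

\section{Introduction}

Shaikh \cite{shaikh} proposed \emph{self-escalation}. A junior model keeps a posterior on its own success while it reasons, and calls a senior model when that posterior falls below a threshold. The proposal raises three questions. How much can deciding during generation gain over deciding before or after it? Which property of the monitoring signal sets the gain? Is a dynamic program needed, or will a constant threshold do?

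The analysis in \cite{shaikh} concerns one trace and one irrevocable hand-off. On a long task, a junior with a constant error rate soon leaves the correct trace, and the senior then inherits almost all the work. We therefore let the junior go back after a suspected mistake and resume after receiving help. We keep the conditional-independence model of \cite{shaikh}, but attach the evidence to the correctness of the current prefix. The task has one correct trace, with $b$ candidates at each of $T$ steps, and each yes/no answer from the senior costs $\gamma$ junior steps. In this model we answer all three questions up to constant factors.

Put $R=\log b$. Let $D_s$ be the R\'enyi divergence of the evidence, and let $D=D_1$ be its Kullback--Leibler divergence. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\gamma)=
\begin{cases}
1 & \text{if } R<D_{1/2},\\
\log\gamma & \text{if } R=D_{1/2},\\
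\gamma^{2-1/\alpha} & \text{if } R=D_\alpha \text{ with } 1/2<\alpha<1,\\
\gamma/\log\gamma & \text{if } R=D,\\
\gamma & \text{if } R>D.
\end{cases}
\end{equation}

\paragraph{Contributions.}
The first three results hold in the tree model of Assumption~\ref{ass:iid}, with constants that depend on $b$ and the signal laws.
\begin{enumerate}
\item \textbf{One policy.} A constant threshold $1/\gamma$ on the posterior always finds the correct trace, at expected cost $O(\Gamma(\gamma)T+\gamma^2)$. It asks only whether a prefix is correct (Theorem~\ref{thm:upper}).
\item \textbf{A matching converse.} For some $c>0$ and each fixed $\gamma\ge2$, the probability of succeeding at cost at most $c\,\Gamma(\gamma)T$ tends to zero as $T\to\infty$. This holds uniformly over policies, whatever questions they ask (Theorem~\ref{thm:lower}).
\item \textbf{The value of asking mid-generation.} With linear junior compute and vanishing error, the infimal rate of help is exactly $(R-D)_+$ nats per step. With only $o(T)$ consultations it is exactly $(R-D_{1/2})_+$ (Theorem~\ref{thm:rate}).
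\item \textbf{Learned scores.} For bounded scores, two conditional moment inequalities give a cost bound with no independence assumption (Theorem~\ref{thm:robust}). In the middle regime, $O(\log^2\gamma)$ labelled steps suffice to come within a factor $O(\log\gamma)$ of optimal on long tasks (Corollary~\ref{cor:sample}).
\end{enumerate}

\section{Related Work}

\paragraph{Cascades and escalation.}
Routers choose a model before generation \cite{routellm}, and cascades choose after it \cite{frugal}. Shaikh \cite{shaikh} and Davidov et al.\ \cite{davidov} treat leaving a generation as a stopping problem. Kiyani et al.\ \cite{kiyani} study when a cheap verifier should defer to a strong one. Our object is the least total cost of a whole search, over all ways of interleaving junior steps and senior answers.

\paragraph{Search with noisy guidance.}
Backtracking with an imperfect process verifier is analysed in \cite{rohatgi}, and optimal rewinding in \cite{caterpillar}. Thresholds for finding or detecting a hidden path from persistent noisy evidence appear in \cite{coughlan,trail,advice}. These models have no paid helper.

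\paragraph{Sequential decoding.}
The closest mathematics is in coding theory. Without its questions, our policy is the stack algorithm \cite{zigangirov,jelinek} with the Fano metric, whose Bayesian reading is due to Massey \cite{massey}. The quantities $D_{1/2}$ and $D$ play the roles of cutoff rate and capacity. Decoding effort has a Pareto tail \cite{savage,jb,arikan}, whose exponent is $1/\alpha-1$ in our notation. Truncating that tail at $\gamma$ suggests the power $\gamma^{2-1/\alpha}$. It is also known that one can work above the cutoff rate by giving hard stretches to an outer code \cite{falconer} or by requesting retransmission \cite{drukarev}. Lapidoth and Yan \cite{lapidoth} show that a helper who sees Gaussian noise can close the gap between cutoff rate and capacity.

Thus the two thresholds, the Pareto exponent and the idea of seeking help when stuck are classical. To our knowledge, the new parts are the converse against all adaptive uses of help, the constant-factor match by one rule in all five regimes, and the exact cost of limiting consultations.

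\paragraph{Techniques.}
We use the standard change of measure for branching random walks \cite{lyons}, Ar{\i}kan's guessing argument \cite{arikan}, fractional moments in the style of Gallager \cite{gallager}, and the familiar device of guessing a helper's bits.

\section{Problem Formulation}

Fix $b\ge2$. The solution is a string $X\in[b]^T$. A string $v$ of length $|v|\le T$ is called a \emph{prefix}. It is \emph{correct} if $X$ begins with $v$, and \emph{wrong} otherwise. Each $v$ with $|v|<T$ carries one observation $O_v$, which the junior sees on generating the $b$ candidate continuations of $v$. Logarithms are natural.

\begin{assumption}[Conditional independence]\label{ass:iid}
$X$ is uniform. Given $X$, the observations are independent. The law of $O_v$ is $P_0$ if $v$ is wrong and $P_i$ if $vi$ is correct. The laws $P_0,\dots,P_b$ have full support on a finite alphabet. The distribution of $P_i(O)/P_0(O)$ under $O\sim P_0$ is the same for all $i\in[b]$.
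\end{assumption}

Throughout, $c$ and $C$ denote positive constants that depend only on $b$ and these laws and may change between occurrences. We write $\E_0$ for expectation when unrevealed observations are independent with law $P_0$. Define
\[
D_s=\frac{1}{s-1}\log\sum_o P_1(o)^sP_0(o)^{1-s},\qquad
A_i(o)=\frac{P_i(o)}{bP_0(o)},\qquad
m(s)=\E_0\sum_{i=1}^b A_i^s=e^{(1-s)(R-D_s)}.
\]
Then $m(1)=1$ and $\E_0\sum_iA_i\log A_i=D-R$. Unless $P_1=P_0$, the divergence $D_s$ increases continuously and strictly from $0$ to $D$ on $(0,1]$. So when $R<D$ there is a unique $\alpha\in(0,1)$ with $D_\alpha=R$. It satisfies $m(\alpha)=1$ and $m<1$ on $(\alpha,1)$. We put $\rho=1/\alpha-1$.

Let $A_*$ denote the factor $A_i$ of the correct continuation of a correct prefix. Averaging over that continuation gives
\begin{equation}\label{eq:spine}
\E A_*^{-s}=m(1-s).
\end{equation}

\begin{remark}[Examples]\label{rem:ex}
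Let each candidate emit an independent signal $e_i$, with law $f_1$ if it is correct and $f_0$ otherwise. Then $A_i=f_1(e_i)/(bf_0(e_i))$, and $D_s$ is the R\'enyi divergence of $f_1$ from $f_0$.

The observation may also contain the junior's own probabilities $(\pi_i)$ for the candidates. Suppose these are positive, finitely valued and exchangeable, have the same law on correct and wrong prefixes, and are calibrated on correct ones. Then $A_i=\pi_if_1(e_i)/f_0(e_i)$, and $R-D$ is the junior's mean entropy minus $\mathrm{KL}(f_1\|f_0)$.
\end{remark}

\paragraph{Costs and actions.}
Initially only the empty prefix has been generated. A policy may be randomised and has two actions.
\begin{itemize}
\item \textsc{Extend} a generated, unextended prefix $v$ with $|v|<T$, at cost $1$. This reveals $O_v$ and generates $v1,\dots,vb$.
\item \textsc{Ask} whether $X$ lies in a chosen subset of $[b]^T$, at cost $\gamma\ge2$.
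\end{itemize}
The policy ends by outputting a generated string, and \emph{succeeds} if that string is $X$. With $N$ extensions and $Q$ questions, its cost is $N+\gamma Q$.

\paragraph{The competence posterior.}
Consider a policy that asks only whether generated prefixes are correct. Call a prefix \emph{live} if it is generated, unextended and not excluded by an answer, and suppose only live prefixes are extended. Exactly one live prefix, $v^*$, is correct. Define weights by $w(\varnothing)=1$ and $w(vi)=w(v)A_i(O_v)$.

A \emph{potential} is a function $\Phi$ of a probability vector $B$. We extend it to unnormalised vectors by $\Phi(zB)=z\Phi(B)$. We write $\Delta\Phi$ for its conditional expected change under the next action.

\begin{lemma}[Belief update]\label{lem:update}
The posterior probability that a live $v$ is correct is $B(v)=w(v)/\sum_{u\text{ live}}w(u)$. Given the history and $v^*$, the rest of $X$ is uniform. For every potential $\Phi$,
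\[
\Delta\Phi=
\begin{cases}
\E_0\Phi(B^+)-\Phi(B)&\text{for an extension of }v,\\
\Phi(B|_{\rm yes})+\Phi(B|_{\rm no})-\Phi(B)&\text{for a question.}
\end{cases}
\]
Here $B^+$ replaces the entry $B(v)$ by the $b$ entries $B(v)A_i$, and $B|_{\rm yes},B|_{\rm no}$ are the restrictions of $B$ to the prefixes consistent with each answer.
\end{lemma}
\begin{proof}
Relative to all observations having law $P_0$, each solution below a live $v$ has likelihood ratio $b^{|v|}w(v)$. These solutions have total prior mass $b^{-|v|}$, which proves the first two claims. The predictive law of $O_v$ has density $1-B(v)+B(v)\sum_iA_i$ with respect to $P_0$. This is the total mass of $B^+$. Similarly, each answer has probability equal to the mass of the corresponding restriction. Homogeneity gives both formulas.
\end{proof}

\section{The Escalation Policy}\label{sec:policy}

Set $\tau=1/\gamma$. The \emph{threshold policy} repeatedly takes a live prefix $v$ with the largest $B(v)$ and does one of three things.
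\begin{enumerate}
\item If $B(v)\ge\tau$ and $|v|<T$, it extends $v$.
\item If $B(v)\ge\tau$ and $|v|=T$, it makes a \emph{final check}. It asks whether $v$ is correct, and outputs $v$ if so.
\item If $B(v)<\tau$, it makes a \emph{split}. It asks about a generated prefix whose probability of being correct lies in $[\frac1{b+1},\frac b{b+1}]$.
\end{enumerate}
To find a split, start at the root and move to the most probable child until the probability is at most $b/(b+1)$. The walk cannot reach a live prefix earlier, because all live prefixes have probability below $\tau\le1/2$.

Every action but the last extends or excludes a live prefix. So the policy stops after a bounded number of actions, and it always succeeds.

\section{Theoretical Analysis}

For an extension of $v$ we use the notation
\[
p=B(v),\qquad S_s=\sum_{u\text{ live}}B(u)^s,\qquad \xi_s=\sum_iA_i^s-1,\qquad q=p^\alpha/S_\alpha .
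\]
For fixed $s$, the variables $1+x\xi_s$ with $x\in[0,1]$ lie in a fixed compact subinterval of $(0,\infty)$. This makes all Taylor estimates below uniform.

\subsection{The cost of the threshold policy}

In the middle regime, both bounds rest on the potential $F=S_\alpha^{1/\alpha}$, which measures how spread out the posterior is. Progress raises it on average, and only questions can lower it on average.

\begin{lemma}[Progress spreads the posterior]\label{lem:F}
Let $D_{1/2}\le R<D$. The extension of any live prefix satisfies $c\,pq\le\Delta F\le Cp$.
\end{lemma}
\begin{proof}
We have $\E_0\xi_\alpha=0$. Also $\xi_\alpha\not\equiv0$: otherwise every $A_i<1$, so $\sum_iA_i<\sum_iA_i^\alpha=1$, contradicting $m(1)=1$. By Lemma~\ref{lem:update} and Taylor's theorem,
$\Delta F=F\,\E_0[(1+q\xi_\alpha)^{1/\alpha}-1]$
lies between two constant multiples of $Fq^2=pq^{2-1/\alpha}$. Finally, $q\le1$ and $0\le2-1/\alpha<1$.
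\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:iid}, for all $T\ge1$ and $\gamma\ge2$, the threshold policy satisfies
\[
\E[N+\gamma Q]\le C\big(\Gamma(\gamma)\,T+\gamma^2\big).
\]
\end{theorem}
\begin{proof}
Each final check succeeds with conditional probability at least $\tau$, and exactly one succeeds. So final checks cost at most $\gamma^2$ in expectation. Let $Q_{\rm s}$ be the number of splits. Exactly $T$ correct prefixes are extended, so
\begin{equation}\label{eq:progress}
\E\sum_{\text{extensions}}p=T .
\end{equation}
The posterior is a point mass at the start and at the end of the run. Hence, for each potential below, the drifts sum to zero in expectation.

\medskip\noindent\emph{Case 1: $D_{1/2}\le R<D$.}
We first count splits. The function $(x+y)^{1/\alpha}-x^{1/\alpha}-y^{1/\alpha}$ is nonnegative and nondecreasing in $x,y\ge0$. So every question has $\Delta F\le0$. At a split, $B(u)^\alpha\ge\tau^{\alpha-1}B(u)$ for every live $u$. Each side therefore contributes at least $\tau^{\alpha-1}/(b+1)$ to $S_\alpha$, and $\Delta F\le-c\tau^{-\rho}$. Lemma~\ref{lem:F} and \eqref{eq:progress} give
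\[
\gamma\,\E Q_{\rm s}\le C\gamma^{1-\rho}T=C\gamma^{2-1/\alpha}T.
\]

To count extensions, fix $\beta\in(\alpha,1)$ and put
\[
\kappa=\frac{1-\beta}{\alpha}\in(0,1),\qquad \delta=\frac\beta\alpha-1,\qquad G=S_\beta S_\alpha^{\kappa},\qquad r=\frac GF=\frac{S_\beta}{S_\alpha^{\beta/\alpha}}\le1 .
\]
The formula for $G$ is homogeneous of degree one and superadditive over the two sides of a question, so questions have $\Delta G\le0$. For an extension, concavity of $x^\kappa$ gives
\[
G(B^+)\le G\cdot(1+p^\beta\xi_\beta/S_\beta)(1+\kappa q\xi_\alpha).
\]
Since $\E_0\xi_\alpha=0$, $\E_0\xi_\beta<0$ and $Gp^\beta/S_\beta=pq^{-\kappa}$, we get
\begin{equation}\label{eq:G}
\Delta G\le pq^{-\kappa}(-c+Cq).
\end{equation}
The extended prefix is the most probable one. Hence $S_\alpha\ge p^{\alpha-1}$ and $p^\beta\le S_\beta\le p^{\beta-\alpha}S_\alpha$, which give
\begin{equation}\label{eq:r}
q\le p,\qquad q^{\beta/\alpha}\le r\le q^\delta\le p^\delta .
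\end{equation}

Define a concave function $g$ by $g(0)=0$ and $g'(x)=\max(x,\tau^\delta)^{-(1-\kappa)/\delta}$. Since $1-\kappa=\delta+2-1/\alpha$, integration gives $1\le g(1)\le C\Gamma(\gamma)$, both for $\alpha=1/2$ and for $\alpha>1/2$. The potential $\Psi=Fg(G/F)$ is a concave function of the pair $(F,G)$. Therefore
\[
\Delta\Psi\le\big(g(r)-rg'(r)\big)\Delta F+g'(r)\Delta G,
\qquad 0\le g(r)-rg'(r)\le g(1).
\]
In particular, questions have $\Delta\Psi\le0$. For an extension, the first term is at most $Cg(1)p$. For the second, fix a sufficiently small constant $q_0>0$.
\begin{itemize}
\item If $q\le q_0$, then \eqref{eq:G} and \eqref{eq:r} give $\Delta G\le-cp^{1-\kappa}$. Since $p\ge\tau$, we also have $g'(r)\ge g'(p^\delta)=p^{\kappa-1}$. The second term is at most $-c$.
\item If $q>q_0$, then $g'(r)\le C$, $\Delta G\le C$ and $p>q_0$. The second term is at most $-c+Cp$, after enlarging $C$.
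\end{itemize}
Every extension thus has $\Delta\Psi\le-c+Cg(1)p$. By \eqref{eq:progress}, $\E N\le C\Gamma(\gamma)T$.

\medskip\noindent\emph{Case 2: $R<D_{1/2}$.}
Use the potential $S_{1/2}^2$. As in Case~1, questions have nonpositive drift and splits have drift at most $-c/\tau$. An extension has drift
\[
2\sqrt p\,S_{1/2}\,(m(1/2)-1)+p\,\E_0\xi_{1/2}^2\le-c+Cp,
\]
because $m(1/2)<1$ and $\sqrt p\,S_{1/2}\ge1$. Hence $\E N+\gamma\E Q_{\rm s}\le CT$.

\medskip\noindent\emph{Case 3: $R>D$.}
By \eqref{eq:progress}, $\E N\le\gamma T$. Let $H=-\sum_uB(u)\log B(u)$, and let $Z=1+p\xi_1$ be the mass of $B^+$. An extension has
\begin{equation}\label{eq:H}
\Delta H=\E_0[Z\log Z]+(R-D)p\le Cp.
\end{equation}
For a question, $-\Delta H$ is the entropy of the answer. This lies in $[0,\log2]$ and is at least $c$ for a split. Hence $\E Q_{\rm s}\le CT$.

\medskip\noindent\emph{Case 4: $R=D$.}
Let $V=\sum_uB(u)\log^2B(u)$. On a vector $(x_u)$ of mass $Z$, its homogeneous extension is
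\[
Z\log^2Z-2\log Z\sum_ux_u\log x_u+\sum_ux_u\log^2x_u .
\]
For $B^+$ we have $\sum_ux_u\log x_u=-H+O(p+p|\log p|)$, $|\log Z|\le Cp$ and $\E_0\log Z\le0$. Since $\E_0\sum_iA_i\log A_i=0$, the last sum has mean $V+p\,\E_0\sum_iA_i\log^2A_i$. So an extension has
\[
\Delta V\le Cp^2(1+|\log p|)+Cp\le Cp.
\]
Now $V$ is the conditional mean of $\log^2B(v^*)$. No answer lowers $B(v^*)$. A split multiplies it by at least $1+1/b$, starting from a value below $\tau$. So questions have $\Delta V\le0$, splits have $\Delta V\le-\log(1+1/b)\log\gamma$, and
$\E Q_{\rm s}\le CT/\log\gamma$.

It remains to prove $\E N\le C\gamma\,\E Q$. Here $\xi_1\not\equiv0$, since otherwise every $A_i<1$ and $D-R<0$. So the equality in \eqref{eq:H} gives $\Delta H\ge cp^2$ for extensions, and therefore $\E\sum p^2\le C\,\E Q$.

Choose $\tau'=c\tau\le\tau$ so small that every newly generated child has posterior at least $\tau'$. Let $\varphi(x)=2x-x^2$ for $x\le1$ and $\varphi(x)=1$ for $x>1$. Put $U=\sum_u\varphi(B(u)/\tau')$. Then $0\le U\le2/\tau'$, so a question has $\Delta U\ge-C\gamma$.

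In an extension, one term equal to $1$ is replaced by $b$ such terms. For the other terms, the map $z\mapsto z\varphi(x/z)$ is continuously differentiable, with second derivative at least $-2x/z^2$ for $z\ne x$. Thus $\E_0[Z\varphi(x/Z)]\ge\varphi(x)-Cxp^2$. Summing over $x=B(u)/\tau'$ gives $\Delta U\ge b-1-C\gamma p^2$. Consequently
$\E N\le C\gamma(\E Q+\E\sum p^2)\le C\gamma\,\E Q$.
\end{proof}

\subsection{Optimality of the threshold policy}

We first bound how far any junior can get alone. Call a policy \emph{unaided} if it asks no questions.

\begin{lemma}[Unaided horizon]\label{lem:horizon}
Let $D_{1/2}\le R<D$. Suppose an unaided policy makes at most $n\ge2$ extensions, of which $K$ are of correct prefixes. Then, for every $T$,
\[
\E K\le h(n):=\begin{cases}Cn^{\rho}&\text{if }\alpha>1/2,\\ Cn/\log n&\text{if }\alpha=1/2.\end{cases}
\]
\end{lemma}
\begin{proof}
We may assume that the root is extended, so $K\ge1$. Sums without an index run over extensions. In particular $\E K=\E\sum p$.

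Put $\epsilon=\rho/2\le1/2$ and $M=\big(\sum_{u\text{ live}}w(u)^\alpha/w(v^*)^\alpha\big)^\epsilon$. Condition on the history and on $v^*$. A wrong extension preserves the mean of the numerator, so by concavity it does not raise the mean of $M$. After a correct extension, the new value is at most $(M+C)A_*^{-\alpha\epsilon}$. By \eqref{eq:spine}, $\E A_*^{-\alpha\epsilon}=m((1+\alpha)/2)<1$, so the drift is at most $-cM+C$. Just before a correct extension, $M=q^{-\epsilon}$. Since $M$ starts at $1$ and stays positive,
\begin{equation}\label{eq:q}
\E\sum pq^{-\epsilon}\le C\,\E K .
\end{equation}
Apply Jensen's inequality to $x\mapsto x^{-\epsilon}$, with the probability measure that weights extensions by $p/\E K$. This gives $\E\sum pq\ge c\,\E K$. By Lemma~\ref{lem:F}, the final value of $F$ satisfies
\begin{equation}\label{eq:FK}
\E F_{\rm end}\ge c\,\E K .
\end{equation}
There are at most $bn$ live prefixes, so $F_{\rm end}\le(bn)^\rho$. This settles $\alpha>1/2$.

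For $\alpha=1/2$, write $s_u=\sqrt{B(u)}$, $S=\sum_us_u$, $a_i=\sqrt{A_i}$ and $\sigma^2=\E_0\xi_{1/2}^2$. Then $F=S^2$ and $q=s_v/S$. Summing over all ordered pairs of live prefixes, define
\[
W=\sum_{u,u'}s_us_{u'}\log\frac{S}{\min(s_u,s_{u'})}
=S^2\log S-\sum_{u,u'}s_us_{u'}\log\min(s_u,s_{u'}).
\]
This formula is homogeneous of degree one in $B$. When $v$ is extended, its drift has three parts.
\begin{itemize}
\item By Taylor's theorem, $S^2\log S$ contributes $\sigma^2p\log S+O(p)$.
\item Replacing the pair $(v,v)$ by the pairs of children contributes $-\sigma^2p\log s_v+O(p)$.
\item Since $\E_0\sum_ia_i=1$, each $u\ne v$ contributes
\[
-2s_us_v\,\E_0\sum_ia_i\big[\log\min(s_u,s_va_i)-\log\min(s_u,s_v)\big].
\]
The bracket is bounded, and it vanishes unless $s_u\ge cs_v$. So this contribution is at most $Cs_u^2$, and these sum to at most $C$.
\end{itemize}
Thus $\Delta W\le C+\sigma^2p\log(1/q)$. Initially $W=0$, so \eqref{eq:q} and $K\le n$ give $\E W_{\rm end}\le Cn$. On the other hand, by Jensen's inequality,
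\[
W\ge F\sum_u\frac{s_u}S\log\frac S{s_u}\ge-F\log\sum_u\frac{s_u^2}{S^2}=F\log F .
\]
Convexity of $x\log x$ now gives $\E F_{\rm end}\le Cn/\log n$. Apply \eqref{eq:FK}.
\end{proof}

A policy may ask about distant parts of the solution, or combine many local doubts in one question. The next lemma handles all such strategies together. Given a policy $\pi$, let $\pi^\circ$ replace each answer by a fair coin. We regard $\pi^\circ$ as stopped if it reaches a history that is impossible for $\pi$, or if it tosses coins forever. Thus $\pi^\circ$ is an unaided randomised policy.

\begin{lemma}[Guessing the senior]\label{lem:coin}
For every nonnegative function $Y$ of $X$, the observations, the random seed of $\pi$ and the run, $\E_\pi[2^{-Q}Y]\le\E_{\pi^\circ}Y$.
\end{lemma}
\begin{proof}
Fix $X$, the observations and the seed. With probability $2^{-Q}$ the first $Q$ coins equal the true answers, and then the two runs coincide.
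\end{proof}

\paragraph{Phases.}
Fix a block length $\ell$ and let $J=\lfloor T/\ell\rfloor$. Let $x_j$ be the correct prefix of length $j\ell$. \emph{Phase $j$} starts when $x_{j-1}$ has been generated and ends when $x_j$ is generated. Let $N_j$ count its extensions, with $N_j=\infty$ if $x_j$ is never generated. On success, $\sum_{j\le J}N_j\le N$.

Let $\cG_j$ be generated by $x_j$, the seed, the coins, and all observations outside the subtree rooted at $x_j$. These $\sigma$-fields increase with $j$. The run of $\pi^\circ$ through phase $j$ is $\cG_j$-measurable. Given $\cG_{j-1}$, the subtree rooted at $x_{j-1}$ is a fresh instance of Assumption~\ref{ass:iid}, and $\pi^\circ$ acts on it as an unaided policy.

\begin{theorem}[Strong converse]\label{thm:lower}
Under Assumption~\ref{ass:iid}, there is $c>0$ such that, for every fixed $\gamma\ge2$,
\[
\lim_{T\to\infty}\ \sup_\pi\ \Prob_\pi\big(\text{success and }N+\gamma Q\le c\,\Gamma(\gamma)T\big)=0 .
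\]
\end{theorem}
\begin{proof}
If $R<D_{1/2}$, it suffices to note that success requires $N\ge T$.

\medskip\noindent\emph{The case $D_{1/2}\le R<D$.}
Take $n=\lceil\gamma\rceil$ and $\ell=\lceil8h(n)\rceil$. If $N_j\le n$, then the first $n$ extensions in the subtree of $x_{j-1}$ include $\ell$ correct ones. Under $\pi^\circ$ this has conditional probability at most $1/8$, by Lemma~\ref{lem:horizon}. Hence
\[
\E_{\pi^\circ}[e^{-3N_j/n}\mid\cG_{j-1}]\le\tfrac18+e^{-3}<\tfrac14 .
\]
Multiplying over phases and using Lemma~\ref{lem:coin} gives
$\E_\pi[2^{-Q}e^{-3N/n}\indic\{\text{success}\}]\le4^{-J}$.
If $N+\gamma Q\le\gamma J/5$, then $2^{-Q}e^{-3N/n}\ge e^{-3J/5}\ge2^{-J}$. So success at this cost has probability at most $2^{-J}$. Finally, $\gamma/\ell\ge c\,\Gamma(\gamma)$.

\medskip\noindent\emph{The case $R\ge D$.}
Let $\Lambda_j=\log(w(x_{j-1})/w(x_j))$. These variables are i.i.d., and each is a sum of $\ell$ independent copies of $-\log A_*$, which has mean $R-D$. List the descendants of $x_{j-1}$ of length $j\ell$ in order of generation, with siblings in alphabetical order. Let $k_j\le bN_j$ be the position of $x_j$.

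Work under $\pi^\circ$, given $\cG_{j-1}$. Consider a history that ends when a candidate $y$ is generated. The probability that this history occurs and $x_j=y$ is $w(y)/w(x_{j-1})$ times its probability under $\E_0$. Hence, for each finite $k$,
\[
\E_{\pi^\circ}[e^{\Lambda_j}\indic\{k_j=k\}\mid\cG_{j-1}]=\sum_y\E_0\indic\{y\text{ is listed in position }k\}\le1 .
\]
So $Y_j=e^{(\Lambda_j)_+}/(3b^2N_j^2)$ has conditional mean at most $(1+\sum_kk^{-2})/3<1$. It is $\cG_j$-measurable, so Lemma~\ref{lem:coin} gives $\E_\pi[2^{-Q}\prod_jY_j]\le1$.

By Markov's inequality, $2^{-Q}\prod_jY_j\le e^J$ with probability at least $1-e^{-J}$. Take logarithms, apply the law of large numbers to $(\Lambda_j)_+$, and use concavity of the logarithm on the $N_j$. Outside an event whose probability tends to zero uniformly in $\pi$, success implies
\begin{equation}\label{eq:bits}
\frac{Q\log2}{J}\ge\E(\Lambda_1)_+-2\log\frac NJ-C .
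\end{equation}

We may restrict to $N\le\gamma T$, since otherwise the cost is already large enough. Then $N/J\le2\gamma\ell$ for $T\ge\ell$.

If $R>D$, then $\E(\Lambda_1)_+\ge\ell(R-D)$. Taking $\ell$ large in \eqref{eq:bits} gives $Q\log 2\ge(R-D)T/2$ for large $T$.

If $R=D$, then $\log A_*$ has mean zero. Its variance is positive, because $P_i=bP_0$ is impossible. The central limit theorem gives $\E(\Lambda_1)_+\ge c\sqrt\ell$ for large $\ell$. Take $\ell=\lceil C'\log^2\gamma\rceil$, with $C'$ a large enough constant that the right side of \eqref{eq:bits} is at least $c\sqrt\ell/2$. Then $Q\ge cT/\log\gamma$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, on long tasks, no dynamic program improves on the constant threshold by more than a constant factor. This remains true if the competitor may fail half the time.

\begin{remark}[Chernoff information does not determine the cost]
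For its single-trace problem, \cite{shaikh} proposes ranking signals by Chernoff information. That ranking does not carry over to search. In Remark~\ref{rem:ex}, take $b=2$, $f_1=\mathrm{Bernoulli}(1/2)$ and $f_0=\mathrm{Bernoulli}(0.01)$. Then $\alpha\approx0.607$, and the exponent of $\gamma$ is about $0.35$. Exchanging $f_0$ and $f_1$ preserves the Chernoff information. But it gives $D\approx0.64<\log2$, so the exponent becomes $1$.
\end{remark}

\subsection{The value of asking mid-generation}

A \emph{consultation} is a maximal run of consecutive questions. It may be long enough for the senior to supply a plan or the entire solution. Let $I$ be the number of consultations. Routing and irrevocable hand-off have $I\le1$. Post-hoc verification with $o(T)$ retries has $I=o(T)$.

Call a help rate $r$ \emph{achievable} if some sequence of policies has success probability tending to $1$, $\E N=O(T)$ and $\limsup_T(\log2)\,\E Q/T\le r$.

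\begin{theorem}[Least rate of help]\label{thm:rate}
Under Assumption~\ref{ass:iid}, the infimum of achievable rates is $(R-D)_+$. Among policies with $\E I=o(T)$, it is $(R-D_{1/2})_+$.
\end{theorem}
\begin{proof}
\emph{Achievability.}
If $D=0$, ask for all of $X$. Otherwise fix integers $0\le j<k$. In one initial consultation, learn the last $j$ symbols of every full block of $k$ steps, and the final $T\bmod k$ symbols. By binary search this uses rate $jR/k+o(1)$.

Now treat each block as one step with $b^{k-j}$ candidates. Extending it takes at most $b^k$ original extensions. As its observation, keep all observations in the first $k-j$ levels. Along each candidate's remaining $j$ steps, keep only the ratio $P_i(O)/P_0(O)$ for the known symbol $i$. The laws of this ratio under $P_0$ and under $P_i$ do not depend on $i$. We obtain an instance of Assumption~\ref{ass:iid} with $R'=(k-j)R$ and $D_s'=kD_s$.

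If $jR/k>R-D$, then $R'<D'$. Apply Theorem~\ref{thm:upper} to the new instance with a large fixed $\gamma$. Compute is linear, and the additional help rate is $O(\Gamma(\gamma)/\gamma)$, which tends to zero as $\gamma\to\infty$.

If $jR/k>R-D_{1/2}$, then $R'<D'_{1/2}$. Apply Theorem~\ref{thm:upper} with $\gamma=\sqrt T$. Compute is linear, and there are $O(\sqrt T)$ further questions in expectation. Optimising $j/k$ gives both upper bounds.

\medskip\noindent\emph{First converse.}
Let $R>D$ and $\E N\le L_0T$. Then $N\le LT$ with probability at least $1-L_0/L$. Apply \eqref{eq:bits} on this event, with $\E(\Lambda_1)_+\ge\ell(R-D)$. Let $T$, then $\ell$, then $L$ tend to infinity. This gives $r\ge R-D$.

\medskip\noindent\emph{Second converse.}
Let $R>D_{1/2}$, and let $E_j$ be the event that phase $j$ starts. On $E_j$, let $\cH_j$ consist of the seed, $x_{j-1}$ and the run up to that moment. Let $\nu_j$ be the law of $x_j$ given $\cH_j$ under $\pi$, with entropy $H(\nu_j)$.

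View $\nu_j$ as a function of these data, uniform on impossible histories. Under $\pi^\circ$, the block that extends $x_{j-1}$ to $x_j$ is uniform given $\cG_{j-1}$. So the product of $b^\ell\nu_j(x_j)$ over the phases that start has mean $1$. Lemma~\ref{lem:coin} and Jensen's inequality give
\begin{equation}\label{eq:info}
\sum_{j\le J}\E_\pi\big[\indic_{E_j}(\ell R-H(\nu_j))\big]\le(\log2)\,\E_\pi Q .
\end{equation}

Next rank the $b^\ell$ candidates for $x_j$. List them in order of generation, from the start of phase $j$ until the policy next asks or stops. Append the others alphabetically. Let $k(y)$ be the rank of $y$, and let $k_j=k(x_j)$. A completed phase without a question has $k_j\le bN_j$. At most $I+1$ other phases start. Hence
\begin{equation}\label{eq:ranks}
\sum_{j\le J}\indic_{E_j}k_j\le bN+b^\ell(I+1).
\end{equation}

Let $\Pi(y)=b^\ell w(y)/w(x_{j-1})$ be the likelihood ratio along the block leading to $y$. The rank $k(y)$ does not depend on observations in the subtree rooted at $y$. Given $\cH_j$ and $x_j=y$, the other unrevealed observations have density $\Pi(y)$ with respect to the product of $P_0$. Thus
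\[
\E[k_j\mid\cH_j]=\E_0\sum_y\nu_j(y)\Pi(y)k(y)
\ge\frac{\big(\E_0\sum_y\sqrt{\nu_j(y)\Pi(y)}\big)^2}{1+\ell R}
\ge\frac{e^{H(\nu_j)-\ell D_{1/2}}}{1+\ell R}.
\]
The first inequality uses Cauchy--Schwarz, $\sum_{k\le b^\ell}1/k\le1+\ell R$ and Jensen's inequality, as in \cite{arikan}. The second uses $\E_0\sqrt{\Pi(y)}=e^{-\ell D_{1/2}/2}$ and $(\sum_y\sqrt{\nu_j(y)})^2\ge e^{H(\nu_j)}$.

Apply $z\le\sqrt\ell+e^{z-\sqrt\ell}$ to $z=H(\nu_j)-\ell D_{1/2}$ and sum over the phases that start. Since $\Prob(E_j)\ge\Prob(\text{success})$, inequalities \eqref{eq:info} and \eqref{eq:ranks} yield
\[
J\ell(R-D_{1/2})\,\Prob(\text{success})-(\log2)\,\E Q
\le J\sqrt\ell+e^{-\sqrt\ell}(1+\ell R)\big(b\,\E N+b^\ell(\E I+1)\big).
\]
Divide by $T$, let $T\to\infty$, and then let $\ell\to\infty$.
\end{proof}

\begin{corollary}[Separation]
Under Assumption~\ref{ass:iid}, let $D_{1/2}<R<D$ and fix $\gamma\ge2$. Policies with $\E I=o(T)$ and success probability tending to $1$ satisfy
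\[
\liminf_{T\to\infty}\frac{\E[N+\gamma Q]}T\ge\frac{R-D_{1/2}}{\log2}\,\gamma .
\]
This is at least $c\gamma^{1/\alpha-1}$ times the limiting upper cost per step of the threshold policy.
\end{corollary}
\begin{proof}
If the lower limit is finite, apply the second converse along a subsequence that attains it. Then compare with Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Dependent and miscalibrated scores}

We now drop Assumption~\ref{ass:iid}, keeping only the unique correct trace. Suppose that extending $v$ returns arbitrary scores $a_1,\dots,a_b\in(0,L]$, where $L\ge1$. Run the threshold policy with $w(vi)=w(v)a_i$, and let $B$ be the normalised weights. These need not be posterior probabilities. The policy still always succeeds.

\begin{theorem}[Cost of a learned score]\label{thm:robust}
Let $\eta\in(0,1)$ and $\theta\in(0,1]$. Suppose that each extension satisfies the following, conditionally on the history and on $v^*$:
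\[
\E\sum_ia_i\le1-\eta\quad\text{if $v$ is wrong},\qquad\qquad
\E\,a_*^{-\theta}\le1\quad\text{if $v$ is correct}.
\]
Here $a_*$ is the score of the correct child. Then
\[
\E[N+\gamma Q]\le\frac{(b+1)^2L}{\theta^2\eta}\,\big(\gamma^{1-\theta}T+\gamma^2\big).
\]
\end{theorem}
\begin{proof}
Let $M=B(v^*)^{-\theta}$, which equals $1$ at the start and at the end. After a correct extension its value is at most $(M+bL)a_*^{-\theta}$, so the drift is at most $bL$.

For the other actions, use $(1+x)^\theta\le1+\theta x$. A wrong extension has drift at most $-\theta\eta pM\le-\theta\eta\tau^{1-\theta}$, because $B(v^*)\le p$ and $p\ge\tau$. A split removes at least a fraction $1/(b+1)$ of the weight while $M\ge\tau^{-\theta}$, so it lowers $M$ by at least $\theta\tau^{-\theta}/(b+1)$. Final checks do not raise $M$. There are $T$ correct extensions, so
\[
\E N\le T+\frac{bL}{\theta\eta}\gamma^{1-\theta}T,\qquad
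\gamma\,\E Q_{\rm s}\le\frac{b(b+1)L}{\theta}\gamma^{1-\theta}T .
\]

To count final checks, use
\[
\widetilde M=\Big(\sum_{u\text{ live},\,u\ne v^*}(1-\eta)^{T-|u|}\,\frac{w(u)}{w(v^*)}\Big)^{\theta},
\]
which starts at $0$. Wrong extensions and questions have nonpositive drift. The extension of the correct prefix of length $t$ has drift at most $bL(1-\eta)^{\theta(T-t-1)}$, and these bounds sum to at most $bL/(\theta\eta)$. Before a failed final check, $\widetilde M\ge1$ and the checked string carries at least a fraction $\tau$ of the inner sum. So the check lowers $\widetilde M$ by at least $\theta\tau$. The expected number of final checks is therefore at most $1+bL\gamma/(\theta^2\eta)$. Adding the three costs proves the theorem.
\end{proof}

The first condition says that wrong branches lose weight on average. The second limits how confidently the score can reject the correct step, and it sets the exponent of $\gamma$.

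\subsection{Sample complexity}

\begin{corollary}[Estimated likelihoods]\label{cor:sample}
Under Assumption~\ref{ass:iid}, let $D_{1/2}<R<D$. Suppose estimated laws satisfy $|\log(\hat P_i(o)/P_i(o))|\le\varepsilon$ for all $o$ and $0\le i\le b$, where $0<\varepsilon\le c$. Form $\hat A_i$ and $\hat m$ from them, and let $\hat\alpha$ be the smallest positive root of $\hat m=1$. With scores $a_i=e^{-2\varepsilon}\hat A_i^{\hat\alpha}$, the threshold policy satisfies
\[
\E[N+\gamma Q]\le\frac C\varepsilon\big(\gamma^{2-1/\alpha+C\varepsilon}\,T+\gamma^2\big).
\]
\end{corollary}
\begin{proof}
On $[0,1]$ we have $e^{-\varepsilon}m\le\hat m\le e^{\varepsilon}m$. The function $m$ is convex and $m'(\alpha)<0$, so $|\hat\alpha-\alpha|\le C\varepsilon$. On wrong prefixes,
$\E_0\sum_ia_i\le e^{-\varepsilon}\hat m(\hat\alpha)\le1-\varepsilon/2$.
Also $e^{-C\varepsilon}A_i^\alpha\le a_i\le C$. Take $\theta=\rho-C'\varepsilon$. By \eqref{eq:spine},
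\[
\E a_*^{-\theta}\le e^{C\varepsilon}m(\alpha+\alpha C'\varepsilon)\le1
\]
when $C'$ is a large enough constant and $\varepsilon$ is small enough. Apply Theorem~\ref{thm:robust}.
\end{proof}

For large $\gamma$, take $\varepsilon=1/\log\gamma$. By Hoeffding's inequality, $O(\log^2\gamma)$ independent labelled observations from each law give this accuracy with probability $0.99$. The limiting cost per step is then within a factor $O(\log\gamma)$ of optimal.

\section{Algorithm}

Algorithm~\ref{alg} states the policy in terms of unnormalised weights. With the exact scores $a_i=A_i(O_v)$, it needs neither $\alpha$ nor a threshold schedule, and it need not know which regime holds. Our cost counts calls to the two models and excludes the bookkeeping.

\begin{algorithm}[ht]
\caption{Self-escalation with backtracking}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal L\gets\{\varnothing\}$; \ $w(\varnothing)\gets1$
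\Loop
\State $v\gets\arg\max_{u\in\mathcal L}w(u)$; \ $Z\gets\sum_{u\in\mathcal L}w(u)$
\If{$w(v)<Z/\gamma$}
\State find a generated $u$ whose subtree has live weight in $[Z/(b+1),\,bZ/(b+1)]$
\State ask whether $u$ is correct; remove the excluded prefixes from $\mathcal L$
\ElsIf{$|v|<T$}
\State extend $v$; replace it in $\mathcal L$ by its children, with $w(vi)\gets w(v)a_i$
\Else
\State ask whether $v$ is correct; if so \Return $v$, otherwise remove $v$ from $\mathcal L$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Limitations}

\paragraph{The task.}
There is one correct trace, and revisiting a prefix yields no fresh evidence. Tasks with many solutions or with repeatable noisy checks may have different thresholds. The lower bounds use Assumption~\ref{ass:iid}; only Theorem~\ref{thm:robust} covers dependent signals. We report no experiments on language models.

\paragraph{The senior.}
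Answers are truthful and are charged per bit, at a price that does not grow with the length of the prefix.

\paragraph{Constants.}
The constants depend on the signal laws and are not uniform near the phase boundaries. The lower bounds take $T\to\infty$ with $\gamma$ fixed.

\section{Conclusion}

In the tree model, the R\'enyi divergences of the monitoring signal determine the order of the cost of self-escalation, and one constant threshold on the posterior attains that order. When $\log b<D_{1/2}$, the junior needs a vanishing rate of help. When $\log b>D$, no policy with linear compute avoids a positive rate. Between these values the timing of help matters. Reliable policies with few consultations pay a constant fraction of the senior's price per step, while a junior that asks whenever it is lost pays only order $\gamma^{2-1/\alpha}$.

\begin{thebibliography}{99}
\small
\bibitem{trail} E.~Arias-Castro, E.~Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36(4), 2008.
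\bibitem{arikan} E.~Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans.\ Information Theory}, 42(1), 1996.
\bibitem{caterpillar} A.~Azarmehr, S.~Behnezhad, and A.~Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. \emph{arXiv:2603.22784}, 2026.
\bibitem{advice} L.~Boczkowski, U.~Feige, A.~Korman, and Y.~Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. \emph{arXiv:1611.01403}.
\bibitem{frugal} L.~Chen, M.~Zaharia, and J.~Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. \emph{arXiv:2305.05176}, 2023.
\bibitem{coughlan} J.~Coughlan and A.~Yuille. Bayesian A* tree search with expected $O(N)$ node expansions: Applications to road tracking. \emph{Neural Computation}, 14(8), 2002.
\bibitem{davidov} H.~Davidov et al. Knowing when to quit: A principled framework for dynamic abstention in LLM reasoning. \emph{arXiv:2604.18419}, 2026.
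\bibitem{drukarev} A.~Drukarev and D.~Costello. Hybrid ARQ error control using sequential decoding. \emph{IEEE Trans.\ Information Theory}, 29(4), 1983.
\bibitem{falconer} D.~Falconer. A hybrid coding scheme for discrete memoryless channels. \emph{Bell System Technical Journal}, 48, 1969.
\bibitem{gallager} R.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{jb} I.~Jacobs and E.~Berlekamp. A lower bound to the distribution of computation for sequential decoding. \emph{IEEE Trans.\ Information Theory}, 13(2), 1967.
\bibitem{jelinek} F.~Jelinek. Fast sequential decoding algorithm using a stack. \emph{IBM Journal of Research and Development}, 13, 1969.
\bibitem{kiyani} S.~Kiyani, S.~Noorani, G.~Pappas, and H.~Hassani. When to trust the cheap check: Weak and strong verification for reasoning. \emph{arXiv:2602.17633}, 2026.
\bibitem{lapidoth} A.~Lapidoth and Y.~Yan. The listsize capacity of the Gaussian channel with decoder assistance. \emph{Entropy}, 24(1), 2022.
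\bibitem{lyons} R.~Lyons. A simple path to Biggins' martingale convergence for branching random walk. In \emph{Classical and Modern Branching Processes}. Springer, 1997.
\bibitem{massey} J.~Massey. Variable-length codes and the Fano metric. \emph{IEEE Trans.\ Information Theory}, 18(1), 1972.
\bibitem{routellm} I.~Ong et al. RouteLLM: Learning to route LLMs with preference data. \emph{arXiv:2406.18665}, 2024.
\bibitem{rohatgi} D.~Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. \emph{arXiv:2510.03149}, 2025.
\bibitem{savage} J.~Savage. Sequential decoding: The computation problem. \emph{Bell System Technical Journal}, 45, 1966.
\bibitem{shaikh} N.~Shaikh. Knowing when to ask for help: Bayesian self-escalation in hierarchical LLM agents. \emph{arXiv:2608.24087}, 2026.
\bibitem{zigangirov} K.~Zigangirov. Some sequential decoding procedures. \emph{Problemy Peredachi Informatsii}, 2(4), 1966.
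\end{thebibliography}
\end{document}
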